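\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\SR}{\mathit{SR}}
\newcommand{\CR}{\mathit{CR}}
\newcommand{\GR}{\mathit{GR}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{Game Point: How Much Longer Can a Win-by-Two Game Be Without Changing the Odds?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When serving is an advantage, the Catch-Up Rule lengthens a Win-by-One game without changing either player's chance of winning. Under Win-by-Two, which most service sports use, it does change the odds. Assuming independent points, we study the deterministic serving rules that keep the usual Win-by-Two odds exactly, whatever the players' skills. One of them, the Game-Point Rule, is simple and strategy-proof, and it lengthens any game to three or more points when serving is an advantage. We then bound all such rules, still assuming that serving is an advantage. If the score is capped, as in badminton, none beats the Game-Point Rule by as much as two in the expected number of unplayed points. If there is no cap and the players are equally skilled, none can lengthen the tiebreaker, but in long games some reduce the expected number of unplayed points by a further constant factor. Asymptotically they cannot halve it, and one half is the best constant that holds for all serving strengths.
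\end{abstract}

\section{Introduction}

In volleyball, badminton, and squash, the winner of a point serves the next one. Brams, Ismail, Kilgour, and Stromquist \cite{bikst} call this the Standard Rule ($\SR$). They propose replacing it with the Catch-Up Rule ($\CR$), under which the loser serves. In a Win-by-One game, they prove, the change leaves the win probabilities intact, and it lengthens the game when serving is an advantage.

These three sports, however, require a lead of two points, and then $\SR$ and $\CR$ give different odds. In a game to two points between players who each win two thirds of their serves, the first server wins with probability $3/5$ under $\SR$ and $4/7$ under $\CR$. The difference is small in longer games \cite[Table 3]{bikst}. We ask whether it can be removed entirely, and how long a game can then be made.

We use the model of \cite{bikst}. Player $A$ (``he'') wins each of his serves with probability $p$, and player $B$ (``she'') wins each of hers with probability $q$. Points are independent, and $0<p,q<1$. Serving is an \emph{advantage} if $p+q>1$. To win, a player needs at least $k+1$ points and a lead of two, where $k\ge1$. A game is thus either won \emph{outright} within $2k$ points or tied at $k$--$k$, where the \emph{tiebreaker} begins. There may be a \emph{cap} $K\ge k+1$, meaning that a single point decides the game at $K$--$K$. In 21-point badminton, $k=20$ and $K=29$.

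A \emph{rule} is any function that names the next server from the history of the game. It is \emph{odds-preserving} if, for all $p$ and $q$, it gives $A$ the same win probability as $\SR$ with $A$ serving first. Our first result is that the following rule, in which $A$ also serves first, is odds-preserving.
\begin{itemize}
\item Game-Point Rule ($\GR$): While neither player has $k$ points, the loser of the previous point serves. When exactly one has $k$ points, that player serves. From $k$--$k$ on, the winner of the previous point serves.
\end{itemize}

Let $U$ be the number of the first $2k$ points that are left \emph{unplayed}. In an outright win, $U$ is the winning margin minus two, and otherwise $U=0$. The expected length of a game is $2k-E[U]$ plus the expected number of tiebreaker points. So there are two ways to lengthen a game, and we bound both.

For equally skilled players and no cap, an odds-preserving rule cannot lengthen the tiebreaker at all. What it can do to $U$, when serving is an advantage, depends on whether there is a cap. With any cap, however distant, $\GR$ is within two points of optimal. With no cap, and equally skilled players, an odds-preserving rule can gain on the order of $\sqrt k$ points over $\GR$, and even over $\CR$. Our main result, Theorem \ref{t:main}, shows that the limit of such gains is a factor of two in $E[U]$.

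\section{The Game-Point Rule}

\subsection{Probability of Winning}

Take $k=2$, and write $\bar p=1-p$ and $\bar q=1-q$. Table \ref{tab} lists the four sequences of point winners that give $A$ an outright win. The rules $\SR$ and $\GR$ assign them different probabilities but the same total.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
 & $AAA$ & $AABA$ & $ABAA$ & $BAAA$ & Total\\ \hline
$\SR$ & $ppp$ & $pp\bar p\bar q$ & $p\bar p\bar qp$ & $\bar p\bar qpp$ & $p^3+3p^2\bar p\bar q$\\
$\GR$ & $p\bar qp$ & $p\bar q\bar pp$ & $pqpp$ & $\bar pp\bar qp$ & $p^3+3p^2\bar p\bar q$\\ \hline
\end{tabular}
\caption{Outright wins for $A$ in a game to three points.}\label{tab}
\end{table}

To explain this, we draw in advance a \emph{schedule} that records the result of each player's first serve, second serve, and so on. In the \emph{$(m,n)$-race}, $A$ tries to reach $m$ points before $B$ reaches $n$. A rule \emph{respects} this race if, until it is decided, $A$ serves at most $m$ times and $B$ at most $n-1$ times. The unused entries among these $m+n-1$ can then be played afterward, and exactly one player will have reached his or her target. Hence
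\begin{equation}\label{race}
\text{$A$ wins the race if and only if he wins at least $m$ of these entries.}
\end{equation}

This is the idea behind the invariance theorem of Kingston \cite{kingston} and Anderson \cite{anderson}, and we take the schedule formulation from \cite{bikst}. MacPhee, Rougier, and Pollard \cite{mrp} proved a Win-by-Two invariance theorem for the paired serving orders used in tennis. For $\SR$ we need to respect two races at once. Call a rule \emph{regular} if it respects the $(k+1,k)$-race and the $(k,k+1)$-race, and gives the serve to the previous point's winner from $k$--$k$ on.

\begin{theorem}\label{t:odds}
$\SR$ and $\GR$ are regular. On any schedule, all regular rules have the same winner and the same tiebreaker, if there is one. In particular, $\GR$ is odds-preserving, with or without a cap.
\end{theorem}

\begin{proof}
Under $\SR$, $A$ serves at the start and after his own points, and $B$ serves after hers. So $\SR$ respects every race.

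Under $\GR$, until someone has $k$ points, $A$ serves at most $k$ times and $B$ at most $k-1$ times. If $A$ reaches $k$ first, $B$ has served exactly $k-1$ times, and $A$ takes at most $k+1$ of the first $2k$ serves. If $B$ reaches $k$ first, $A$ has served exactly $k$ times, and $B$ takes at most $k$. Thus $\GR$ is regular.

Now $A$ wins outright exactly when he wins the $(k+1,k)$-race, and $B$ does exactly when she wins the $(k,k+1)$-race. By \eqref{race}, the schedule determines these events. A regular rule also respects the $(k,k)$-race, during which both other races are undecided. Suppose the game reaches $k$--$k$. If $A$ won the $(k,k)$-race, then the $(k+1,k)$-race lasted all $2k$ points, so the players have served $k+1$ and $k-1$ times, and $B$ serves next. Otherwise each has served $k$ times, and $A$ serves next. In both cases all regular rules continue identically.
\end{proof}

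\subsection{Expected Length of a Game}

For independent binomial variables, put
\begin{align*}
\Phi_A(\beta)&=E\,[\Bin(2k-\beta,p)+\Bin(\beta,\bar q)-k-1]^+,\\
\Phi_B(\alpha)&=E\,[\Bin(2k-\alpha,q)+\Bin(\alpha,\bar p)-k-1]^+.
\end{align*}

\begin{theorem}\label{t:length}
With or without a cap,
\[
E_{\GR}[U]=\frac{\Phi_A(k-1)}{p}+\frac{\Phi_B(k)}{q},\qquad
E_{\SR}[U]=\frac{\Phi_A(k-1)}{\bar q}+\frac{\Phi_B(k)}{\bar p}.
\]
If $p+q>1$, then $\GR$ has the greatest expected length of any regular rule, and it is strictly longer than $\SR$ when $k\ge2$. If $p=q$, then $E_{\GR}[U]=(\bar p/p)E_{\SR}[U]$, and as $k\to\infty$,
\begin{equation}\label{sqrt}
E_{\GR}[U]\sim\frac2p\sqrt{\frac{kp\bar p}{\pi}}.
\end{equation}
\end{theorem}

\begin{proof}
After an outright win by $A$, play the $U$ unused entries of the $(k+1,k)$-race. Those that $A$ wins are his surplus over $k+1$, whose mean is $\Phi_A(k-1)$ under every regular rule. Under $\GR$ the unused serves are all his, and he wins each with probability $p$. Under $\SR$ they are all hers, and he wins each with probability $\bar q$. The same reasoning applies to $B$ and the $(k,k+1)$-race. This gives the two formulas.

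If $p+q>1$, then $p>\bar q$ and $q>\bar p$, so no regular rule has smaller $E[U]$ than $\GR$. Both values of $\Phi$ are positive when $k\ge2$, and the tiebreakers agree by Theorem \ref{t:odds}. Finally, \eqref{sqrt} follows from the central limit theorem.
\end{proof}

Combining Theorem \ref{t:length} with \cite[Table 3]{bikst}, we find that $\GR$ raises the expected length of an uncapped game to 11 from $17.5$ to $18.9$ when $p=q=2/3$, and from $16.7$ to $19.1$ when $p=q=3/4$. Theorems \ref{t:odds} and \ref{t:length} have statistical precursors. In selecting the best Bernoulli population under sampling quotas, the order of sampling does not affect the probability of a correct selection \cite{jennison}, and the order that minimizes the sample size has been studied in \cite{kj}.

\subsection{Incentive Compatibility}

\begin{cor}
Under $\GR$, no player can gain by deliberately losing points.
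\end{cor}

\begin{proof}
By Theorem \ref{t:odds}, it suffices to show that the winner under $\SR$ is a monotone function of the schedule. Let $\SR$ run forever. Without a cap, $A$ wins the game exactly when, for some $j\ge k-1$, he wins the $(j+2,j+1)$-race and every $(i+1,i+2)$-race with $k-1\le i<j$. With a cap, we restrict $j$ to $j\le K$ and replace the first of these races by the $(K+1,K+1)$-race when $j=K$. Each race is monotone by \eqref{race}.
\end{proof}

\section{Limits on All Odds-Preserving Rules}

The proofs for this section are in the Appendix.

\subsection{The Tiebreaker}

For $p=q$, $\CR$ changes the mean length of an uncapped tiebreaker from $2/p$ to $2/\bar p$ \cite[Section 3]{bikst}. No part of this change is available at the original odds.

\begin{theorem}\label{t:tie}
Under every odds-preserving rule, the leader serves whenever the score is $j+1$ to $j$ with $j\ge k$ (and $j\le K-2$ if there is a cap). Hence, if there is no cap and $p=q$, the length of the tiebreaker has the same distribution as under $\SR$, with mean $2/p$.
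\end{theorem}

\subsection{Games with a Cap}

\begin{theorem}\label{t:cap}
If there is a cap and $p+q>1$, then every odds-preserving rule $R$ satisfies $E_R[U]>E_{\GR}[U]-2$.
\end{theorem}

\subsection{Games without a Cap}

Not every odds-preserving rule is regular. In an uncapped tiebreaker under $\SR$, let $w_A$ and $w_B$ be $A$'s win probabilities when $A$ or $B$ serves first. They are the solution of
\[
w_A=p^2+p\bar pw_B+\bar p\bar qw_A,\qquad 1-w_B=q^2+q\bar q(1-w_A)+\bar p\bar q(1-w_B),
\]
namely
\begin{equation}\label{w}
w_A=\frac{p^2}{\Delta},\qquad w_B=1-\frac{q^2}{\Delta}=\frac{p\bar q(p+q)}{\Delta},\qquad \Delta=p^2+pq+q^2-pq(p+q).
\end{equation}
Take $k=2$ and make four exceptions to $\SR$. Let $A$ serve after the win sequences $ABB$ and $ABAB$, and let $B$ serve after $BBA$ and $ABBA$. The probability that $A$ wins changes by
\[
p\bar pq(pw_B-\bar qw_A)-\bar pq\bar q(p-\bar q)w_A+p\bar p^2\bar q(w_A-w_B).
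\]
By \eqref{w}, the three terms are in the proportion $p:-1:\bar p$, so their sum is zero.

In a long game, cancellations like this one can offset a great many extra serves for the trailing player. To measure the possible gain, let
\[
\Lambda_k(p)=\inf_R\frac{E_R[U]}{E_{\GR}[U]}\qquad(k\ge2),
\]
where $R$ ranges over all odds-preserving rules for the uncapped game and the expectations are taken at $q=p$.

\begin{theorem}\label{t:main}
Let $1/2<p<1$, and put $\mu=\log p/\log(\bar p/p)$.
\begin{enumerate}
\item[(a)] $\displaystyle\liminf_{k\to\infty}\Lambda_k(p)\ \ge\ \lambda(p):=\frac{p}{p+(2p-1)(1+\mu)}\ >\ \frac12$.
\item[(b)] $\displaystyle\limsup_{k\to\infty}\Lambda_k(p)<1$, and this upper limit tends to $1/2$ as $p\to1$.
\end{enumerate}
\end{theorem}

For example, $\lambda(2/3)\approx0.56$ and $\lambda(3/4)\approx0.54$. The rule that proves (b) is tuned to a chosen value of $p$, but it preserves the odds exactly for every pair $(p,q)$.

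That rule also outlasts $\CR$. The argument for Theorem \ref{t:length} gives $E_{\CR}[U]=\Phi_A(k)/p+\Phi_B(k+1)/q$, which differs from $E_{\GR}[U]$ by $O(1)$, and the tiebreaker under $\CR$ has bounded mean. By \eqref{sqrt}, the rule in (b) exceeds both $\GR$ and $\CR$ in expected length by an amount of order $\sqrt k$.

\section{Summary and Conclusions}

The three attractions of the Catch-Up Rule under Win-by-One are unchanged odds, longer games, and strategy-proofness. All three can be had under Win-by-Two, provided the serve goes to the player at game point and $\SR$ is kept for the tiebreaker.

When serving is an advantage, this rule is nearly optimal in a capped game. In a long uncapped game between equally skilled players it can be beaten, but by at most a factor of two in unplayed points, and that factor is sharp. The rules that beat it are far too intricate for a referee, and we do not claim that they are strategy-proof. We have not determined the limit of $\Lambda_k(p)$ for a fixed $p$, or the corresponding limit for unequal players.

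\section{Appendix}

\subsection{Theorem \ref{t:tie}: The Leader Must Serve}

Fix $0<\rho<1$ and put $\sigma=1-\rho$. Let $V(x,y)$ be $A$'s win probability from the score $(x,y)$ if he wins every point with probability $\rho$. Put
\[
G(x,y)=V(x+1,y)-V(x,y+1),\qquad f(x,y)=\rho^x\sigma^yG(x,y).
\]
Now play a rule with $p=\rho+\varepsilon$ and $q=\sigma$. Summing the expected increments of $V$ gives
\[
\Pr(A\text{ wins})-V(0,0)=\varepsilon\sum_h\Pr(h)\,G(\text{score of }h),
\]
where $h$ runs over the histories after which $A$ serves. Divide by $\varepsilon$ and let $\varepsilon\to0$. The limit may be taken termwise, because the length of the game has a geometric tail, uniformly for small $\varepsilon$.

Let $\delta(x,y)$ be the number of such histories with score $(x,y)$ under an odds-preserving rule, minus the number under $\SR$. We obtain $\sum\delta(x,y)f(x,y)=0$. Exchanging $\rho$ and $\sigma$ turns $f(x,y)$ into $f(y,x)$, so
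\begin{equation}\label{anti}
\sum\delta(x,y)\,[f(x,y)-f(y,x)]=0.
\end{equation}
Tied scores contribute nothing. For $j\ge k-1$, with $v_j=V(j+1,j+1)$,
\[
f(j+1,j)-f(j,j+1)=(\rho\sigma)^j[\rho(1-v_j)-\sigma v_j]=(\rho\sigma)^j(\rho-v_j).
\]
A point played before the tiebreaker matters only if the other $2k-1$ points split $k$ to $k-1$ or $k-1$ to $k$. So for such scores $f(x,y)$ is a combination of $f(k,k-1)$ and $f(k-1,k)$ with coefficients independent of $\rho$, and $f(y,x)$ is the same combination with the two exchanged. Thus \eqref{anti} becomes
\[
\sum_{j\ge k-1}c_j(\rho\sigma)^j(\rho-v_j)=0,
\]
where the $c_j$ do not depend on $\rho$, and $c_j=\delta(j+1,j)-\delta(j,j+1)=O(4^j)$ for $j\ge k$.

With a cap, the last term has $j=K-1$, and it vanishes because $v_{K-1}=\rho$. In all other terms $v_j=O(\rho^2)$ uniformly. As $\rho\to0$ the first nonzero term would dominate, so all these $c_j$ are zero. The leader serves at these scores under $\SR$, so $\delta(j+1,j)\le0\le\delta(j,j+1)$ for $j\ge k$. Both must therefore vanish, which proves the first statement.

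If $p=q$ and there is no cap, each pair of tiebreaker points now ends the game with probability $p$. This proves the second statement. \qed

\subsection{Theorem \ref{t:cap}: Games with a Cap}

We may assume $k\ge2$, since otherwise $U=0$. Regard $A$'s win probability as a polynomial in $p$ and $\bar q$. Its terms of degree $2K+1$ come only from the games that he wins $K+1$ to $K$. Such a game contributes $(-1)^Kp^a\bar q^{\,2K+1-a}$, where $a$ is the number of his serves. These contributions cannot cancel, and $a=K+1$ always under $\SR$. So under $R$, too, $A$ serves exactly $K+1$ times and $B$ exactly $K$ times in every such game.

Start from any tie at $k$--$k$. Let the receiver win a point. By Theorem \ref{t:tie} that player serves next; let him or her lose. Repeating this, we reach a tie at $K-1$ after each player has served $K-1-k$ more times, and we can then continue to a win for $A$ by $K+1$ to $K$. Every earlier history, together with its next serve, can be continued to $k$--$k$. It follows that, in the first $2k$ points, $A$ never serves more than $k+2$ times and $B$ never more than $k+1$ times.

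Let $A$ serve all the unplayed points. His surplus over $k+1$ in $2k$ points then has mean $p\,E_R[U;\,A\text{ wins}]$. Generate these points from a row of $2k$ independent uniform numbers, reading from the left for $A$'s serves and from the right for $B$'s. He wins a point if the number is below $p$ on his serve or below $\bar q$ on hers. The first $k-1$ numbers are always read on his serves, and $p>\bar q$. Hence
\[
p\,E_R[U;\,A\text{ wins}]\ge\Phi_A(k+1),\qquad\text{and likewise}\qquad q\,E_R[U;\,B\text{ wins}]\ge\Phi_B(k+2).
\]

Let $P_A$ and $P_B$ be the probabilities of outright wins under $\SR$. The difference $\Phi_A(\beta)-\Phi_A(\beta+1)$ is $p+q-1$ times the probability that $A$ wins at least $k+1$ of the other $2k-1$ points. For $\beta\ge k-1$, this probability is at most $P_A$, by \eqref{race}. The same bound holds for $\Phi_B$, with $P_B$, when $\alpha\ge k$. By Theorem \ref{t:length},
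\[
E_{\GR}[U]-E_R[U]\le2(p+q-1)\Big(\frac{P_A}p+\frac{P_B}q\Big)<2.\qquad\qed
\]

\subsection{Theorem \ref{t:main}(a): The Lower Bound}

Put $\xi=\bar p/p<1$, so that $p=\xi^\mu$. When $q=p$, a history of $n$ points, of which $m$ are won by the receiver, has probability $p^n\xi^m$. For a game won outright, let $g$ be the number of points that its winner won as receiver.

\begin{lemma}\label{l:count}
Under every odds-preserving rule, $\sum\xi^{2g}\le p^{-2k}$, where the sum is over all games won outright.
\end{lemma}

\begin{proof}
Temporarily give $A$ probability $\varepsilon$ of winning a point on his serve and $\varepsilon t$ on hers. An outright win for $A$ has probability $\varepsilon^{k+1}t^g(1+O(\varepsilon))$, and his wins in the tiebreaker have total probability $O(\varepsilon^{k+2})$. So his win probability determines the number of his outright wins with each value of $g$. The same holds for $B$. The sum is therefore the same as under $\SR$.

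Under $\SR$, the loser wins $g$ or $g-1$ points as receiver. At $q=p$, each game in the sum thus has probability at least $p^{2k}\xi^{2g}$, and these probabilities total at most 1.
\end{proof}

Take any odds-preserving rule, with $q=p$. Stop at the first time $\tau$ when a player has $k-1$ points. If the lead is $L$, then $\tau=2k-2-L$. Suppose that the leader and the trailer have won $g_1$ and $g_2$ points as receiver, and put $F=g_1-g_2$. The stopped history has probability $p^{2k-2-L}\xi^{g_1+g_2}$.

Two more points for the leader complete an outright win with $g\le g_1+2$. Alternatively, $L+2$ more points for the trailer complete one with $g\le g_2+L+2$. Each of these two extensions is one-to-one, so Lemma \ref{l:count} gives
\[
E\big[\xi^{\mu L+F}\big]\le p^{-2}\xi^{-4},\qquad E\big[\xi^{(2+\mu)L-F}\big]\le p^{-2}\xi^{-4}.
\]
Thus $D=\big(|F-L|-(1+\mu)L\big)^+$ satisfies $E[\xi^{-D}]=O(1)$, and so
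\begin{equation}\label{F}
E|F-L|\le(1+\mu)E[L]+O(1).
\end{equation}
The constants here and below depend only on $p$.

Let $M_n$ be the martingale obtained by summing, over the first $n$ points, the indicator that $A$ wins the point minus its conditional probability. If the game ends early, let $A$ serve until $2k$ points have been played. A point won by the server moves $M$ by $\bar p$ toward its winner, and a point won by the receiver moves it by $p$. Hence
\[
|M_\tau|=|\bar p(L-F)+pF|=|pL+(2p-1)(F-L)|,
\]
and \eqref{F} gives $E|M_\tau|\le(p/\lambda(p))E[L]+O(1)$.

The increments of $M$ are bounded and have conditional variance exactly $p\bar p$. By the martingale central limit theorem \cite[Corollary 3.1]{hh}, $M_{2k}/\sqrt{2kp\bar p}$ is asymptotically standard normal along any sequence of rules. Its second moment is 1, so $E|M_{2k}|\sim2\sqrt{kp\bar p/\pi}$. Also $E(M_{2k}-M_\tau)^2=p\bar p\,E[L+2]$. Using \eqref{sqrt}, we get
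\[
\frac{p}{\lambda(p)}E[L]+\sqrt{E[L]+2}\ \ge\ (1-o(1))\,p\,E_{\GR}[U],
\]
so that $E[L]\ge(\lambda(p)-o(1))E_{\GR}[U]$.

If the trailer wins $Z$ points before the leader wins two more, then $U\ge L-Z$, and $E[Z]\le2/\bar p$. Therefore $\liminf\Lambda_k(p)\ge\lambda(p)$.

Finally, $\lambda(p)>1/2$ is equivalent to $\bar p\log(1/\bar p)-p\log(1/p)>0$. This function is strictly concave on $[1/2,1]$ and vanishes at both ends. \qed

\subsection{Theorem \ref{t:main}(b): The Construction}

The rule will give extra serves to a player who is far behind. This disturbs the odds very slightly, and we cancel the disturbance exactly by altering some rare histories and the choice of first server in the tiebreaker.

\paragraph{Bookkeeping.}
Treat $p$ and $q$ as variables, and put
\[
\xi=\bar p/q,\qquad\eta=\bar q/p,\qquad z=\xi\eta.
\]
Then $\xi$ and $\eta$ are algebraically independent, and
\begin{equation}\label{id}
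q(1-\xi)=p(1-\eta)=pq(1-z)=p+q-1.
\end{equation}
A history with score $(x,y)$, in which $A$ has lost $b$ serves and $B$ has lost $d$, has probability $p^xq^y\xi^b\eta^d$; compare \cite[Theorem 4.1]{ps}. We call $b-d$ the \emph{level} of the monomial $\xi^b\eta^d$.

Under a regular rule, the tiebreaker begins with $A$ or $B$ serving with probability $(pq)^kT_A$ or $(pq)^kT_B$, where
\[
T_A=\sum_b\binom kb\binom{k-1}{b-1}\xi^b\eta^b,\qquad T_B=\sum_d\binom kd\binom{k-1}{d}\xi^{d+1}\eta^d.
\]
To see this, use the regular rule in which $A$ serves $k$ times, $B$ serves $k-1$ times, and then the leader serves.

Call a quadruple $(H_A,H_B,X,Y)$ of integer polynomials in $\xi,\eta$ \emph{balanced} if
\begin{enumerate}
\item[(i)] $X+Y=H_A+H_B$ and $Xw_A+Yw_B=H_A$;
\item[(ii)] $H_A(1,\eta)=0$ and $H_B(\xi,1)=0$;
\item[(iii)] $H_A$ and $Y$ have nonnegative coefficients outside level 1, and $H_B$ and $X$ have nonnegative coefficients outside level 0.
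\end{enumerate}
Condition (i) says that the odds are unchanged if outright wins $H_A$ and $H_B$ are traded for tiebreakers $X$ and $Y$, begun by $A$ and $B$ respectively. Sums of balanced quadruples are balanced, as are their multiples by powers of $z$.

Write $\omega_l=\xi^l$ for $l\ge0$ and $\omega_l=\eta^{-l}$ for $l<0$.

\begin{lemma}\label{l:bal}
For each $n\ge1$ there is a balanced quadruple, of degree at most $n+3$ in each variable, whose coefficients have absolute sum $O(6^n)$, with the following property. For $|l|\le n$, the coefficient of $z\omega_l$ is at least 1 in $H_A$ if $l\ne1$, and at least 1 in $H_B$ if $l\ne0$.
\end{lemma}

\begin{proof}
Let $Q_l=(3+3z)^{n-|l|}$ for $|l|\le n$ and $Q_l=0$ otherwise, and let $Q=\sum_lQ_l\omega_l$. Take
\begin{align*}
H_A&=z(1-\xi)^2Q, & H_B&=z(1-\eta)^2Q+2Q_0(\xi-2z+z\eta),\\
Y&=H_A+2Q_0(1-z)\xi, & X&=z(1-\eta)^2Q+2Q_0z(\xi-2+\eta).
\end{align*}
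The size bounds and the first equation of (i) are immediate. So is (ii), since $\xi-2z+z\eta=\xi(1-\eta)^2$.

In $Xw_A+Yw_B-H_A$, the terms in $Q$ give
\[
zQ\,[p^2(1-\eta)^2-q^2(1-\xi)^2]/\Delta=0,
\]
by \eqref{w} and \eqref{id}. The remaining terms cancel because $\xi-2+\eta=-(1-z)(p+q)$ and $\xi w_B=z(p+q)w_A$. This proves (i).

The part of $(1-\xi)^2Q$ at level $l$ is $\omega_l$ times
\[
Q_l-2Q_{l-1}+Q_{l-2}\quad(l\ge2),\qquad Q_l-2zQ_{l-1}+z^2Q_{l-2}\quad(l\le0).
\]
If $Q_{l-1}\ne0$, then $Q_{l-2}=(3+3z)Q_{l-1}$ in the first case and $Q_l=(3+3z)Q_{l-1}$ in the second. So these polynomials in $z$ have nonnegative coefficients, and their constant terms are at least 1 when $|l|\le n$.

By symmetry, the same holds for $(1-\eta)^2Q$ outside level $-1$. Its part at level $-1$ is $[(1+z)Q_1-2Q_0]\eta$, so both $H_B$ and $X$ have the part $z(1+z)Q_1\eta$ there. The other added terms are nonnegative or lie at the exempt levels. This proves (iii) and the last claim.
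\end{proof}

\paragraph{Parameters.}
Fix the value $p_0\in(1/2,1)$ at which the rule is to perform well, and put $\xi_0=\bar p_0/p_0$. For $0<\theta<3/8$, let
\[
\pi_j=\Pr\big(\Bin(j-\lfloor\theta j\rfloor,p_0)\le j/4\big).
\]
Call $\theta$ \emph{admissible} if $\bar p_0(1+4\theta)<1$ and $(12/\xi_0)^{\theta j}\pi_j\to0$ geometrically in $j$.

Hoeffding's inequality gives $\pi_j\le\exp(-2j(1/4-\theta/2)^2)$, so for each $p_0$ all small $\theta$ are admissible. Also $\pi_j\le2^j\bar p_0^{\,(3/4-\theta)j}$, whence
\[
(12/\xi_0)^{\theta j}\pi_j\le\big(24\,\bar p_0^{\,3/4-2\theta}\big)^j.
\]
So each $\theta<3/8$ is admissible when $p_0$ is close enough to 1. In view of part (a), it suffices to prove that, for admissible $\theta$,
\begin{equation}\label{goal}
\limsup_{k\to\infty}\Lambda_k(p_0)\le1-\tfrac43\,\theta\,(1-\xi_0).
\end{equation}

From now on $k$ is large, and constants may depend on $p_0$ and $\theta$. All numerical estimates are made at $p=q=p_0$, whereas polynomial identities hold for all $p,q$. The \emph{weight} of a term $c\,\xi^b\eta^d$ is $|c|\,p_0^{2k}\xi_0^{b+d}$. For a polynomial $J$, let $\|J\|$ be the sum of the weights of its terms, each multiplied by $\bar p_0^{\,-|b-d|}$.

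A monomial is \emph{central} if $b$ and $d$ are both $k\bar p_0+O(k^{3/5})$. By Stirling's formula,
\begin{equation}\label{stir}
\Pr(\Bin(n,\bar p_0)=m)\ge e^{-O(k^{1/5})}\quad\text{if } n=k+O(k^{3/5}),\ m=k\bar p_0+O(k^{3/5}).
\end{equation}

We start from $\GR$. For each \emph{task} $(A,b,d)$ or $(B,b,d)$ with $0\le b,d\le2k$, reserve a different history of the first $\lceil k^{1/5}\rceil$ points as its \emph{opening}. There are enough histories for this. Each opening has probability $e^{-\Theta(k^{1/5})}$, so together they have probability $o(1/k)$.

\paragraph{Step 1: Extra serves for the trailer.}
Suppose the game did not begin with a reserved opening. Let the leader have $k-i$ points and the trailer $k-j$, and consider the first moment at which $j\ge4i$. Call the history $h$ at that moment \emph{good} if $k^{2/5}\le j\le k^{3/5}$ and the number of serves lost by each player is within $k^{3/5}$ of $k\bar p_0$. In that case the leader has just scored, and $i=\lfloor j/4\rfloor$.

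After a good history, put $e=\lfloor\theta j\rfloor$. Let the trailer serve $i+e$ times and then the leader $j-e$ times, for as long as the game lasts. This accounts for the rest of the first $2k$ points. After other histories, keep $\GR$.

At a good history, the trailer has $i$ serves left in the race that gives the leader an outright win, and $i+1$ left in the other race. By \eqref{race}, the two outright win probabilities under $\GR$ can be computed by assigning the trailer $i$, or $i+1$, of the remaining $i+j$ serves. The new rule assigns $i+e$. Transfer the serves one at a time. Each transfer changes the probability of an outright win for $A$ by $\pm(p+q-1)$ times the probability that $h$ occurs and $A$ wins exactly $k$ of the other $2k-1$ points. The latter is a sum of terms $p^kq^{k-1}\xi^b\eta^d$ with $|b-d|\le e$. The same holds for $B$, with $p^{k-1}q^k$.

By \eqref{id}, the history $h$ therefore changes the two outright win probabilities by $(pq)^kD_A^h$ and $(pq)^kD_B^h$, where $D_A^h$ and $D_B^h$ are integer polynomials divisible by $1-\xi$ and $1-\eta$ respectively. Their monomials are central and have levels between $-e-1$ and $e+1$. In each event counted, the leader wins at most $i$ further points while serving at least $j-e$ times. So the terms of each polynomial have total weight $O(e\Pr(h)\pi_j)$. Let $D_A$ and $D_B$ be the sums over all good $h$.

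\paragraph{Step 2: Covering the disturbance.}
Write each term of each $D_A^h$ and $D_B^h$ as $c\,z^t\omega_l$. For that term, take $|c|z^{t-1}$ times the quadruple of Lemma \ref{l:bal} with $n=e+1$. Let $(H_A,H_B,X,Y)$ be the sum of all these quadruples, and put
\[
J_A=H_A+D_A,\qquad J_B=H_B+D_B.
\]
Then $J_A$ has nonnegative coefficients outside level 1, and $J_A(1,\eta)=0$. Likewise $J_B$ has nonnegative coefficients outside level 0, and $J_B(\xi,1)=0$. All monomials that occur are central.

The term $c\,z^t\omega_l$ has weight at least $|c|p_0^{2k}\xi_0^{2t+n}$. Since $\xi_0/\bar p_0<2$, both that term and each polynomial of its quadruple have norm $O(12^n|c|p_0^{2k}\xi_0^{2t})$. This is $O((12/\xi_0)^n)$ times the weight of the term. As $\theta$ is admissible and $j\ge k^{2/5}$, summing gives, for some $c_0>0$,
\begin{equation}\label{small}
\|J_A\|,\ \|J_B\|,\ \|X\|,\ \|Y\|\ \le\ e^{-c_0k^{2/5}}.
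\end{equation}

\paragraph{Step 3: Adjusting the outright wins.}
We use the task $(A,b,d)$ if $b\ne d+1$ and $\xi^b\eta^d$ has a positive coefficient $N$ in $J_A$. We use $(B,b,d)$ if $b\ne d$ and $\xi^b\eta^d$ has a positive coefficient $N$ in $J_B$. The openings of unused tasks are followed by $\GR$.

After the opening of a task in use, serve in a fixed order until $A$ has served $\alpha$ times and $B$ has served $\beta$ times in all, where
\[
(\alpha,\beta)=\begin{cases}(k,\ k-b+d)&\text{if }b>d,\\ (k+b-d,\ k-1)&\text{if }b\le d.\end{cases}
\]
By default, then bring the counts up to $k$ and $k-1$ and let the leader serve point $2k$. This is regular play, so it changes no outright win probability.

Call a history of $\alpha+\beta$ points that begins with this opening \emph{eligible} in the following cases. For the task $(A,b,d)$, $A$ has $k$ points and $B$ has lost $d$ serves. For the task $(B,b,d)$, $B$ has $k$ points and $A$ has lost $b$ serves. After exactly $N$ of the eligible histories, override the default. Give all remaining serves up to point $2k$ to $A$ if $b>d$, and to $B$ if $b\le d$. In both cases $A$ is assigned $k+b-d$ of the $2k$ serves.

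After an eligible history, the leader wins outright unless the trailer wins every remaining point. With the override, the resulting tie has monomial $\xi^b\eta^d$. By default it would have had monomial $\xi^{d+1}\eta^d$ for an $A$-task, or $\xi^b\eta^b$ for a $B$-task.

We check that there are at least $N$ eligible histories. Eligibility prescribes the number of serves lost by each player, so by \eqref{stir} their total probability is at least $e^{-O(k^{1/5})}$. They all have the same probability $P$. At most $|b-d|+1$ points remain, so $P\,\bar p_0^{\,|b-d|+1}\le p_0^{2k}\xi_0^{b+d}$. By \eqref{small}, $NP\le e^{-c_0k^{2/5}}/\bar p_0$, which is less than their total probability.

The $A$-tasks together change the probability of an outright win for $A$ by $(pq)^k$ times
\[
\sum_d\ \sum_{b\ne d+1}(J_A)_{b,d}\,(\xi^{d+1}-\xi^b)\eta^d=-J_A,
\]
where $(J_A)_{b,d}$ denotes a coefficient and we have used $J_A(1,\eta)=0$. They do not affect $B$'s outright wins. Similarly, the $B$-tasks change her probability by $-(pq)^kJ_B$. After Steps 1 and 3, the two outright win probabilities thus differ from those of $\SR$ by exactly $-(pq)^kH_A$ and $-(pq)^kH_B$.

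\paragraph{Step 4: Starting the tiebreaker.}
Probabilities sum to 1, so the histories ending at $k$--$k$ are now counted by the polynomial
\[
T_A+T_B+H_A+H_B=(T_A+X)+(T_B+Y).
\]
Both summands have nonnegative integer coefficients. Outside levels 0 and 1, respectively, this follows from (iii). On those levels, the central terms of $T_A$ and $T_B$ have weight at least $e^{-O(k^{1/5})}$ by \eqref{stir}, so they dominate those of $X$ and $Y$ by \eqref{small}.

Among the ties with monomial $\xi^b\eta^d$, let $A$ serve next after as many as the coefficient of that monomial in $T_A+X$, and let $B$ serve after the rest. Thereafter the winner of each point serves. This completes the rule $R$. By (i), for all $p$ and $q$,
\[
{\Pr}_R(A\text{ wins})-{\Pr}_{\SR}(A\text{ wins})=(pq)^k(-H_A+Xw_A+Yw_B)=0.
\]

\paragraph{Step 5: Counting the unplayed points.}
Let $p=q=p_0$. By Hoeffding's inequality, with probability $1-o(1/k)$, each player loses $m\bar p_0+O(k^{0.55})$ of his or her first $m$ scheduled serves, for all $m\le2k$. Until the moment considered in Step 1, the loser of each point serves, so the numbers of serves won by the two players differ by at most one. Their numbers of serves, and their scores, then differ by $O(k^{0.55})$. At that moment $j-i\ge3j/4$, so $j=O(k^{0.55})$, and each player has lost $k\bar p_0+O(k^{0.55})$ serves.

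Apart from an event of probability $o(1/k)$, then, the history is good or has $j<k^{2/5}$. In the latter case $U\le2k^{2/5}$. So games without a good history contribute $o(\sqrt k)$ to $E_R[U]$.

Now condition on a good history $h$. The surplus argument of Theorem \ref{t:length} gives
\[
E_{\GR}[U\mid h]\ge\frac{p_0j+\bar p_0i-(i+1)}{p_0}=\tfrac34j-O(1).
\]
Under $R$, the law of large numbers shows that, with probability $1-o(1)$, the leader wins $\bar p_0(i+e)+o(j)$ of the trailer's serves. This is less than $i$, because $\bar p_0(1+4\theta)<1$. The leader then finishes the game in $[i-\bar p_0(i+e)]/p_0+o(j)$ serves, leaving
\[
U=j-i-(1-\xi_0)e+o(j).
\]
Since $U\le2j$ always, $E_R[U\mid h]=\big(\tfrac34-\theta(1-\xi_0)+o(1)\big)j$, uniformly in $h$. Good histories have the same probabilities under $R$ and $\GR$. Summing over them and using \eqref{sqrt} proves \eqref{goal}. \qed

\end{document}
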